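# Pushing on Crucial Pairs: Approximately Minimizing the P-Norm Push Without a Convex Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

The P-Norm Push charges each item a price that grows with its height, the number of items wrongly ranked beneath it. In practice the 0-1 loss in the height is replaced by a convex upper bound. We ask how well the original objective can be minimized when the training pairs are arbitrary and may contradict one another. The case $p=1$ is the minimum feedback arc set problem, and the case $p=\infty$ has an exact greedy solution. Between them, both of these solutions and the natural convex relaxation lose a power of $n$, the number of items. We give a deterministic polynomial-time algorithm that minimizes the $p$-norm of the heights within a factor $(\log n)^{O(p)}$. This is polylogarithmic for each fixed $p$, and together with the greedy solution it gives a factor $n^{o(1)}$ uniformly in $p$. For arbitrary increasing prices, we come within $O(\log^2 n)$ of the optimum after rescaling heights by $n^{o(1)}$. The main tool is a theorem on pruning Markov chains so that, for all sets at once, small chances of leaving the set do not add up.

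**Keywords:** ranking, P-Norm Push, feedback arc set, approximation algorithms, Markov chains

## 1. Introduction

Preference data are rarely consistent. Suppose a panel has compared many pairs of films and we must publish one list. If the comparisons contain cycles, some of them have to be overruled, and it matters how the overruled ones are distributed. A film listed above fifty films that beat it is a glaring mistake. Fifty films, each listed above one film that beat it, may go unnoticed.

Rudin (2009) designed an objective that makes this distinction. Each item pays a price $g$ for its *height*, and the choice $g(h)=h^p$ gives the P-Norm Push. Her paper mainly treats positive and negative examples, but its Section 7 extends the objective to an arbitrary set of "crucial pairs." To obtain an algorithm, she replaces the 0-1 loss by a convex one. Later work relates this surrogate to classification (Ertekin and Rudin, 2011) and studies its Bayes-optimal scorers in the bipartite case (Menon and Williamson, 2016).

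We return to the objective before that replacement. *Given crucial pairs, how nearly can one minimize the $p$-norm of the true heights in polynomial time?* We allow every ranking of the items, as in the ordering stage of Cohen et al. (1999). The question is empty for bipartite data, where a perfect ranking exists. For general crucial pairs, we show that every fixed $p$ admits a polylogarithmic factor.

The two ends of the range have been studied. For $p=1$, an $O(\log n\log\log n)$ approximation follows from Seymour (1995) and Even et al. (1998). For $p=\infty$, a greedy rule is exact (Borsik and Madarasi, 2025a). For $1<p<\infty$, the only general guarantees we know come from comparing norms with these two cases. They give $\min\{n^{1/p},\tilde O(n^{1-1/p})\}$, which is $\sqrt n$ at $p=2$. When every pair comes with its reverse, Borsik and Madarasi (2025b) obtain a factor 2 for integer $p$, but then every ranking overrules the same number of pairs. Kalhan et al. (2019) study $p$-norms of per-vertex errors for undirected cuts and clustering. They obtain a factor $\tilde O(n^{1/2-1/(2p)})$ and show that their convex relaxation can do essentially no better. The same obstacle appears in our problem, and we get past it with a new family of linear inequalities.

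Several of our tools are standard. We use region growing (Leighton and Rao, 1999), Knuth's (1977) extension of Dijkstra's algorithm, the "round or cut" strategy of Carr et al. (2000), and the relaxation method of Agmon (1954). Our pruning rule is inspired by outlier filtering in robust estimation (Diakonikolas et al., 2016). Its analysis uses the familiar principle that the endpoint of a walk carries limited information about its steps (see, e.g., Benjamini et al., 2015).

Section 2 defines the objective, and Section 3 shows why the obvious approaches fail. Section 4 states the guarantees, Section 5 gives the algorithm, and Section 6 states the pruning theorem. Section 7 treats variations, and Section 8 lists open problems. The main proofs are in Sections 9 and 10.

Our contributions are a polylogarithmic approximation for every fixed push, a bicriteria approximation for every increasing price, and the pruning theorem on which both rest.

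## 2. The Objective for Crucial Pairs

Let $V$ be a set of $n\ge2$ items. The truth function $\pi:V\times V\to\{0,1\}$ has $\pi(u,v)=1$ when $u$ should be ranked above $v$. We then call $u$ a *superior* of $v$. We assume only that $\pi(v,v)=0$. For a scoring function $f:V\to\mathbb R$, the height of $v$ is
$$H_f(v):=\sum_{u}\pi(u,v)\,\mathbf 1_{[f(u)\le f(v)]}.$$
Breaking ties never increases a height, so we take $f$ to be injective and call it a *ranking*.

A *price* is a nondecreasing function $g_v:\mathbb R_+\to\mathbb R_+$ with $g_v(0)=0$. It may depend on the item and need not be convex. The objective is
$$R_g(f):=\sum_v g_v\big(H_f(v)\big).$$
For $g_v(h)=h^p$ this is $\|H_f\|_p^p$, and we write $\mathrm{OPT}_p:=\min_f\|H_f\|_p$. Whenever the algorithm evaluates a price, we assume that it receives a rational number. "Polynomial time" means polynomial in $n$ and the lengths of these numbers.

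Here is what the two endpoints imply. The exactness claim in (i) is due to Borsik and Madarasi (2025a).

**Theorem 1**

*(i) Fill the list from the top, always choosing a remaining item with the fewest remaining superiors. The result minimizes $\|H_f\|_\infty$, and it satisfies $\|H_f\|_p\le n^{1/p}\,\mathrm{OPT}_p$ for all $p\ge1$.*

*(ii) For finite $p$, a constant factor $\rho$ for $\mathrm{OPT}_p$ gives a factor $\rho^p$ for minimum feedback arc set.*

**Proof** (i) Let $W$ be the set remaining at some step. In any ranking, the top item of $W$ lies above all its superiors in $W$. Its height is therefore at least that of the greedy choice. Hence $\|H_f\|_p\le n^{1/p}\mathrm{OPT}_\infty\le n^{1/p}\mathrm{OPT}_p$.

(ii) Replace each arc $u\to v$ by a path $u\to z_{uv}\to v$, with arcs pointing away from superiors. A feedback arc set $F$ gives a ranking that overrules at most the pairs $(u,z_{uv})$ with $uv\in F$. Thus $\mathrm{OPT}_p^p\le|F|$. Conversely, given $f$, the arcs whose paths contain an overruled pair form a feedback arc set of size at most $\|H_f\|_1\le\|H_f\|_p^p$. ■

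Under the Unique Games Conjecture, it is NP-hard to approximate feedback arc set within any constant (Guruswami et al., 2008). A recent preprint (OpenAI, 2026) states this without the conjecture, for the equivalent vertex problem. So no finite $p$ should admit a constant factor.

## 3. Illustrating the Difficulty

Fix $1<p<\infty$. Two examples show that the approaches closest to hand lose a power of $n$.

### 3.1 First Illustration: Neither Endpoint Will Do

Take an item $z$, a set $A$ of $k$ items and a set $A'$ of $d$ items. Let $z$ be a superior of all of $A$, each item of $A$ a superior of all of $A'$, and each item of $A'$ a superior of $z$.

The order $z,A,A'$ has a single nonzero height, equal to $d$. The order $A,A',z$ has $k$ nonzero heights, each equal to 1. Any ranking either gives $z$ height $d$ or overrules at least $k$ pairs. Indeed, a respected pair $(a',z)$ lies on $k$ triangles that share no other pair.

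If $k=2d$, every minimizer for $p=1$ gives $z$ height $d$, and so loses a factor $\Omega(n^{1-1/p})$. If $d=2$, every minimizer for $p=\infty$ has at least $k$ heights equal to 1, and so loses a factor $\Omega(n^{1/p})$.

### 3.2 Second Illustration: Averaging Hides the Price

Arrange $d$ groups of $d$ items in a ring, so that $n=d^2$. Make every item a superior of all items in the next group. In any ranking, the $j$th item from the top has height at least $d-j+1$. Hence $\mathrm{OPT}_p\ge(d/2)^{1+1/p}$.

Now cut the ring at a uniformly random place. Every item has expected height 1, and the vector of expected heights has norm $d^{2/p}$. A convex relaxation that applies the norm to fractional heights must admit this average. It therefore underestimates the optimum by a factor of at least $\frac14n^{1/2-1/(2p)}$. This is the ranking analogue of the gap of Kalhan et al. (2019).

A convex loss on scores gives no guidance here either. By symmetry and convexity, a constant scoring function minimizes the resulting objective.

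## 4. Approximation Guarantees

We use the following parameters throughout:
$$L:=\lceil\log_2n\rceil,\qquad D:=2^L,\qquad \beta:=2^{15}L^5,\qquad \gamma_r:=\beta^{-(r-1)(r-2)/2}\quad(r\ge2).$$
Let $\bar r$ be the least $r$ with $\gamma_r\le1/(16D)$. Then
$$3\le\bar r\le L+2\qquad\text{and}\qquad\beta^{\bar r}=\exp\big(O(\sqrt{\log n\log\log n})\big).$$

The first guarantee answers our question. We derive it from the second.

**Theorem 2** *(First Guarantee) For every $p\ge1$, a deterministic polynomial-time algorithm finds a ranking $f$ with*
$$\|H_f\|_p\le\min\big\{\beta^{p/2+4},\,n^{1/p}\big\}\cdot\mathrm{OPT}_p .$$
*The factor is $(\log n)^{O(p)}$, and it is at most $\exp(O(\sqrt{\log n\log\log n}))$ uniformly in $p$. The exponent of the running time does not depend on $p$.*

**Theorem 3** *(Second Guarantee) For arbitrary prices, a deterministic polynomial-time algorithm finds a ranking $f$ such that, for every ranking $f^*$,*
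$$\sum_vg_v\!\left(\frac{H_f(v)}{L}\right)\le192L^2\sum_v\sum_{r=2}^{\bar r-1}\gamma_r\,g_v\big(\beta^{r+1}H_{f^*}(v)\big).\tag{1}$$
*Consequently, with $\alpha:=L\beta^{\bar r}=n^{o(1)}$, one can find a ranking $f$ with*
$$\sum_vg_v\!\left(\frac{H_f(v)}{\alpha}\right)\le384L^2\,\min_{f^*}R_g(f^*).\tag{2}$$

In (1), the heights of $f^*$ are inflated by a factor exponential in $r$, while the weights $\gamma_r$ decay exponentially in $r^2$. The weights therefore overcome any fixed power law. The proofs are in Section 9.

## 5. A Round-or-Cut Algorithm

The averaging in Section 3.2 spreads one large height into many small ones. We need constraints saying that small heights, however many there are, cannot break a thick cycle. Define the nondecreasing function
$$\phi(\eta):=2\sum_{r=2}^{\bar r-1}\gamma_r\,\mathbf 1_{[\eta>\beta^{-r-1}]}.$$
It takes values in $[0,3]$ and vanishes for $\eta\le\beta^{-\bar r}$. We encode a ranking $f$ by the vector $\mathbf z^f=(x^f,y^f)$, where
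$$x^f_{vw}:=\mathbf 1_{[f(v)>f(w)]}\quad(v\ne w),\qquad y^f_{v,m}:=\phi\big(H_f(v)/m\big)\quad(1\le m<n).$$
Roughly, $y_{v,m}$ records whether $v$ has paid for a height comparable to $m$.

Let $\Delta_{v,m}:=g_v(m)-g_v(m-1)$. For a budget $B>0$, define
$$\mathcal K_B:=\Big\{(x,y):\ x\ge0,\ \ x_{vw}+x_{wv}=1,\ \ 0\le y_{v,m}\le3,\ \ \sum_{v,m}\Delta_{v,m}y_{v,m}\le B\Big\}.$$
The algorithm keeps a point $\mathbf z=(x,y)\in\mathcal K_B$ and tries to sort the items with it. A failed attempt produces an inequality that every ranking satisfies and $\mathbf z$ violates.

To split a group $W$ with $|W|\ge2$, choose a pivot $v_0\in W$ for which
$$A:=\{w\in W\setminus\{v_0\}:x_{v_0w}\ge1/2\}$$
has at least $\lfloor|W|/2\rfloor$ elements. Such a pivot exists because the average of $|A|$ over pivots is at least $(|W|-1)/2$.

Next, give each item of $A$ the label $\psi=0$. While some unlabeled item of $W$ has a labeled superior, choose such an item $v$, and a nonempty set $U$ of its labeled superiors, to minimize
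$$\max_{u\in U}\psi(u)+y_{v,|U|}.$$
Give $v$ this value as its label and record $U(v):=U$. For each size $|U|$ only the smallest labels need be considered, so this takes polynomial time. Items of $W$ that are never reached get $\psi=\infty$.

If $\psi(v_0)$ is large, some level set of $\psi$ splits $W$ cheaply. If it is small, we obtain a violated inequality. Figure 1 gives the algorithm.

> 1. **Input:** truth function $\pi$, prices $g_v$, budget $B$.
> 2. **Initialize:** $x_{vw}=1/2$ and $y_{v,m}=0$.
> 3. **Loop** at most $1300n^3$ times. Begin with a list containing the single group $V$. While some group $W$ has at least two items:
>
>    (a) Compute $v_0$, $A$ and $\psi$.
>
>    (b) If $\psi(v_0)\ge1/8$, take the set $T$ of Lemma 5, and replace $W$ by $T$ above $W\setminus T$.
>
>    (c) Otherwise take the vector $\mathbf a$ of Lemma 6, replace $\mathbf z$ by the Euclidean projection of $\mathbf z-\mathbf a/(8n)$ onto $\mathcal K_B$, and start the next pass of the loop.
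> 4. **Output:** the first list in which all groups are singletons, or "fail" if there is none.

Figure 1: The algorithm for one budget. The budget is doubled after each failure.

## 6. Pruning a Markov Chain

The inequality in step (c) comes from a random walk. The walk starts at $v_0$, moves from each $v$ to a random element of $U(v)$, and stops in $A$. Let $S$ be the set of items that an unknown good ranking places at or above $v_0$. An item of $S$ with small height has few superiors outside $S$, so a single step from it rarely leaves $S$.

We would like to conclude that the walk probably ends in $S$. This is false, because the walk might fall into a trap outside $S$ with a tiny probability at each of many steps. The next theorem says that the walk can be repaired without knowing $S$.

**Theorem 4** *(Pruning) Let $P_0,\dots,P_{D-1}$ be rational stochastic matrices on $V$. In polynomial time one can compute stochastic matrices $Q_0,\dots,Q_{D-1}$ with the following properties. Each row $Q_t(v,\cdot)$ is the row $P_t(v,\cdot)$ conditioned on a set of probability at least $3/4$. For every $S\subseteq V$ and every starting state $X_0\in S$, the chain $X_0,\dots,X_D$ with transitions $Q_t$ satisfies*
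$$\mathbb P(X_D\notin S)\le\frac14+\mathbb E\sum_{t=0}^{D-1}\phi(\eta_t),\qquad\text{where }\ \eta_t:=\mathbf 1_{[X_t\in S]}\,P_t(X_t,V\setminus S).$$

A union bound would charge each step in proportion to $\eta_t$, which corresponds to the price $p=1$. Theorem 4 charges $\phi(\eta_t)$, which is at most a polylogarithmic multiple of $\eta_t^p$ for each fixed $p$. The proof is in Section 10.

## 7. Variations of the Objective

**Concentrating on the Bottom:** Transposing $\pi$ and negating $f$ turns heights into Rudin's reverse heights. Theorems 2 and 3 therefore hold for a push at the bottom as well.

**Steep Prices:** Rudin also suggests an exponential price. Inequality (2) covers $g(h)=e^h-1$, since it makes no assumption on growth.

**Allowing Exceptions:** Take $g(h)=\mathbf 1_{[h>k]}$. Suppose some ranking gives height at most $k$ to all but $q$ items. Then (2) produces a ranking that gives height at most $\alpha k$ to all but $O(q\log^2n)$ items. For symmetric $\pi$, this is deletion to a $k$-degenerate graph, for which Demaine et al. (2018) give constant bicriteria factors. Our statement holds for every digraph.

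**Some Rescaling Is Necessary:** Let $\pi$ be an undirected graph with thresholds $1\le t_v\le\deg(v)$, and take $g_v(h)=\mathbf 1_{[h>\deg(v)-t_v]}$. An item pays exactly when fewer than $t_v$ of its neighbors lie above it. Minimizing $R_g$ is then the target set selection problem. Chen (2009) shows that, for any $\varepsilon>0$, this has no $O(2^{\log^{1-\varepsilon}n})$ approximation unless NP has quasipolynomial-time algorithms. Under that assumption, (2) cannot be achieved with $\alpha=1$.

## 8. Discussion and Open Problems

### 8.1 The Dependence on $p$

The factor in Theorem 2 is largest when $p$ is of order $\sqrt{\log n/\log\log n}$. We do not know whether one polylogarithmic factor works for all $p$. It would suffice to prove Theorem 4 with a polylogarithmically bounded $\phi$ that vanishes below $1/\mathrm{polylog}\,n$.

### 8.2 Pushing at Both Ends

Rudin also proposes adding the objectives for the top and the bottom. Our splits control only heights, or only reverse heights, so the sum remains open.

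### 8.3 Practical Use

The guarantees are asymptotic and their constants are large. At $p=1$ they are weaker than the known bound, and we report no experiments. They also concern all rankings of the given items, and make no claim about scoring functions built from a fixed set of features.

## 9. Proof of Theorem 2 and Theorem 3

We first analyze the two outcomes of a split. Fix $\mathbf z\in\mathcal K_B$, and define
$$\mathrm{vol}(v):=\frac Bn+\sum_m\Delta_{v,m}y_{v,m},\qquad \mathrm{vol}(T):=\sum_{v\in T}\mathrm{vol}(v).$$
Then $\mathrm{vol}(V)\le2B$.

**Lemma 5** *If $\psi(v_0)\ge1/8$, one can find a nonempty $T\subset W$ with $|T|\le\lceil|W|/2\rceil$ and*
$$\sum_{v\in T}g_v\big(h_T(v)\big)\le24L\,\mathrm{vol}(T),$$
*where $h_T(v)$ is the number of superiors of $v$ in $W\setminus T$.*

**Proof** Labels are assigned in nondecreasing order, since any option created by labeling $u$ has value at least $\psi(u)$. It follows that for every $v\in W\setminus A$ and every nonempty set $U\subseteq W$ of its superiors,
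$$\psi(v)\le\max_{u\in U}\psi(u)+y_{v,|U|}.\tag{3}$$
Indeed, if all of $U$ is labeled before $v$, this follows from the minimization. Otherwise $\psi(v)\le\max_{u\in U}\psi(u)$.

For $0\le\tau<1/8$, let $T_\tau:=\{v\in W:\psi(v)>\tau\}$. This set contains $v_0$ and avoids $A$, so it has the required size. By (3), the values of $\tau$ for which $v\in T_\tau$ and $h_{T_\tau}(v)\ge m$ lie in an interval of length $y_{v,m}$. Multiplying by $\Delta_{v,m}$ and summing over $m$ gives
$$\int_0^{1/8}\mathbf 1_{[v\in T_\tau]}\,g_v\big(h_{T_\tau}(v)\big)\,d\tau\le\mathrm{vol}(v).$$
Whenever $T_\tau$ contains $v$, it contains every $u\in W$ with $\psi(u)\ge\psi(v)$. Hence
$$\int_0^{1/8}\frac{\sum_{v\in T_\tau}g_v(h_{T_\tau}(v))}{\mathrm{vol}(T_\tau)}\,d\tau\le\sum_{v\in W}\frac{\mathrm{vol}(v)}{\mathrm{vol}\{u\in W:\psi(u)\ge\psi(v)\}}\le1+\ln(2n)\le3L.$$
For the middle inequality, order $W$ by decreasing label and note that the partial sums of vol lie between $B/n$ and $2B$. So the integrand is at most $24L$ for some $\tau$. There are at most $n$ distinct sets $T_\tau$ to try. ■

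**Lemma 6** *If $\psi(v_0)<1/8$, one can find a vector $\mathbf a$ with $\|\mathbf a\|_2^2\le n$ such that $\langle\mathbf a,\mathbf z\rangle\ge3/8$, while $\langle\mathbf a,\mathbf z^f\rangle\le1/4$ for every ranking $f$.*

**Proof** List the items of $W\setminus A$ that have finite labels as $u_0,u_1,\dots$, from the last labeled to the first. Let $P_t$ move $u_t$ to a uniform element of $U(u_t)$ and fix every other state. Pad with identity matrices up to time $D$.

Apply Theorem 4 and start the pruned chain at $v_0$. Each move goes to an item labeled earlier, so the chain ends in $A$. Let $\mu$ be the law of $X_D$, and let $\nu(v)$ be the probability that the chain makes a move from $v$. Define $\mathbf a$ by
$$\langle\mathbf a,(x,y)\rangle:=\sum_{w\in A}\mu(w)\,x_{v_0w}-\sum_{t}\nu(u_t)\,y_{u_t,|U(u_t)|}.$$
Then $\|\mathbf a\|_2^2\le1+(n-1)$.

At $\mathbf z$, the first sum is at least $1/2$ by the definition of $A$. A move from $v$ lowers $\psi$ by at least $y_{v,|U(v)|}$, so the second sum is at most $\psi(v_0)<1/8$.

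Now let $f$ be a ranking and let $S:=\{w:f(w)\ge f(v_0)\}$. At $\mathbf z^f$, the first sum is $\mathbb P(X_D\notin S)$. If $v\in S$, every superior of $v$ outside $S$ counts toward $H_f(v)$. Thus $\eta_t\le H_f(v)/|U(v)|$ when the chain moves from $v$, and $\eta_t=0$ when it waits. The second sum is therefore at least $\mathbb E\sum_t\phi(\eta_t)$, and Theorem 4 completes the proof. ■

**Proof** *(Of Theorem 3)*

*Cost of the output.* Suppose Figure 1 outputs $f$. Since $|T|\le\lceil|W|/2\rceil$, each item $v$ belongs to the upper part $T$ in at most $L$ splits. Its height is the sum of $h_T(v)$ over those splits, so $H_f(v)/L$ is at most the largest of these terms. By Lemma 5,
$$\sum_vg_v\big(H_f(v)/L\big)\le\sum_{\text{splits}}\ \sum_{v\in T}g_v\big(h_T(v)\big)\le24L\cdot L\cdot2B=48L^2B.\tag{4}$$

*Termination.* Fix $f^*$ and let $B^*:=\sum_{v,m}\Delta_{v,m}y^{f^*}_{v,m}$. By the definition of $\phi$,
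$$B^*\le2\sum_v\sum_{r=2}^{\bar r-1}\gamma_r\,g_v\big(\beta^{r+1}H_{f^*}(v)\big).\tag{5}$$
Suppose $B\ge B^*$, so that $\mathbf z^{f^*}\in\mathcal K_B$. By Lemma 6,
$$\big\|\mathbf z-\tfrac{\mathbf a}{8n}-\mathbf z^{f^*}\big\|_2^2\le\big\|\mathbf z-\mathbf z^{f^*}\big\|_2^2-\frac1{64n},$$
and projection onto $\mathcal K_B$ does not increase this distance. The squared diameter of $\mathcal K_B$ is at most $10n^2$.

Each projection is a convex quadratic program. To keep the numbers short, round its result to multiples of $1/(2000n^3)$, rounding $y$ downward and preserving $x_{vw}+x_{wv}=1$. The point stays in $\mathcal K_B$, and the squared distance changes by at most $1/(128n)$. So there are at most $1280n^3$ updates, and the run succeeds.

*Choice of budget.* Let $g_{\min}$ be the least positive number among the $g_v(m)$ with $1\le m<n$. If there is none, every ranking satisfies (1). Otherwise start with $B=g_{\min}/(50L^2)$ and double it until a run succeeds. If the first run succeeds, the middle sum in (4) is less than $g_{\min}$, so it is zero. If not, the final budget is less than $2B^*$, and (4) and (5) give (1).

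For (2), apply (1) to the prices $h\mapsto g_v(h/\beta^{\bar r})$ and use $\sum_r\gamma_r\le2$. ■

**Proof** *(Of Theorem 2)* For $p\ge L$, Theorem 1 already gives the stated factor. For $p<L$, apply (1) to a rational-valued price $g$ with $g(h)\ge h^p$ everywhere and $g(m)\le2m^p$ at the integers. For all $r$,
$$p(r+1)-\frac{(r-1)(r-2)}2\le\frac{p^2}2+\frac{5p}2+\frac18 .$$
There are at most $L$ values of $r$ in (1), and $384L^{p+3}\le\beta^p$. Therefore
$$\|H_f\|_p^p\le384L^{p+3}\,\beta^{p^2/2+5p/2+1/8}\,\mathrm{OPT}_p^p\le\big(\beta^{p/2+4}\,\mathrm{OPT}_p\big)^p.$$
Return the better of this ranking and the greedy one. The uniform bound follows by using the first factor when $p\le\sqrt{\log n/\log\beta}$ and the second otherwise. ■

## 10. Proof of Theorem 4

Let us outline the argument. If the chain ends outside $S$, some step leaves $S$ for the last time. Either the effect of that step can be detected in the later states, or the walk soon looks like a typical walk from the same state. A state holds only $\log_2n$ bits, so few steps are of the first kind, and pruning ensures that rare transitions do not account for too many of them. Steps of the second kind can be charged to later exits. We apply this dichotomy over several time scales.

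### 10.1 The Pruning Rule

Step $t$ is the transition from $X_t$ to $X_{t+1}$. A *block* is a dyadic subinterval of $\{0,\dots,D-1\}$. Each step lies in $L+1$ nested blocks. A block $J$ ends at time $e(J):=1+\max J$. Write $Q_{b,b'}:=Q_b\cdots Q_{b'-1}$, with $Q_{b,b}$ the identity.

We construct $Q_t$ for $t=D-1,\dots,0$. Suppose the later matrices are known. For $b'>t$, let $\mathrm{med}_{t,b'}(v,w)$ be the smallest median of $Q_{t+1,b'}(u,w)$ when $u\sim P_t(v,\cdot)$. For $t<b\le b'$, call $(t,b,b')$ a *surprise* if
$$Q_{b,b'}(X_b,X_{b'})>4\,\mathrm{med}_{t,b'}(X_t,X_{b'}).$$

A *trail* of length $k\ge0$ from $t$ to a block $J\ni t$ is a sequence of blocks $\{t\}=I_0\subsetneq\dots\subsetneq I_k=J$ such that $(t,e(I_{j-1}),e(I_j))$ is a surprise for every $1\le j\le k$. Let $Z(t,J)$ be the sum of $\beta^{-k}$ over all trails from $t$ to $J$. Then
$$0\le Z(t,J)\le(1+1/\beta)^L\le2.$$

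Fix $t$ and $v$. Let $\kappa_J(u)$ be the expectation of $Z(t,J)$ when $X_t=v$ and the chain continues from $X_{t+1}=u$. This does not involve $Q_t$.

Let $\Omega$ initially be the support of $P_t(v,\cdot)$, and let $\mathrm{avg}_\Omega$ denote the mean under $P_t(v,\cdot)$ conditioned on $\Omega$. While some block $J\ni t$ violates
$$\max_\Omega\kappa_J\le32L^2\,\mathrm{avg}_\Omega\,\kappa_J+\frac1D,\tag{6}$$
delete from $\Omega$ every $u$ with $\kappa_J(u)>\frac12\max_\Omega\kappa_J$. When no violation remains, let $Q_t(v,\cdot)$ be $P_t(v,\cdot)$ conditioned on $\Omega$.

**Lemma 7** *The rule deletes probability at most $1/4$ from each row, and it runs in polynomial time.*

**Proof** By Markov's inequality, one deletion removes probability at most $1/(16L^2)$. It also halves $\max_\Omega\kappa_J$, which starts at no more than 2 and exceeds $1/D$ whenever (6) fails. So each of the $L+1$ blocks causes at most $L+1$ deletions, and $(L+1)^2/(16L^2)\le1/4$.

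To compute $\kappa_J$, put $F_J\equiv1$. For the smaller blocks $I\ni t$, in decreasing order, put
$$F_I(u):=\frac1\beta\sum_{I\subsetneq I'\subseteq J}\ \sum_wQ_{e(I),e(I')}(u,w)\,\mathbf 1_{[Q_{e(I),e(I')}(u,w)>4\,\mathrm{med}_{t,e(I')}(v,w)]}\,F_{I'}(w).$$
Then $\kappa_J=F_{\{t\}}$. All these numbers have a common denominator of polynomial length, namely $\beta^L$ times the product of the denominators of the later rows. ■

Since at most $1/4$ is deleted, each side of a median retains probability at least $1/4$. Thus, for $u\sim Q_t(v,\cdot)$,
$$\mathbb P\big(Q_{t+1,b'}(u,w)\le\mathrm{med}_{t,b'}(v,w)\big)\ge\frac14\qquad\text{and}\qquad \mathrm{med}_{t,b'}(v,w)\le4\,Q_{t,b'}(v,w).\tag{7}$$

### 10.2 Few Steps Leave a Trail

From now on, all probabilities refer to the pruned chain, and $\mathcal F_t$ denotes its history through $X_t$.

**Lemma 8** *Start the chain at any time $t_0$ in any state, and fix $b'>t_0$. With probability at least $1-D^{-3}$, there is a set $\Gamma_{b'}$ of at most $400L$ steps that meets $[t,b)$ for every surprise $(t,b,b')$ with $t\ge t_0$.*

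The proof is a martingale estimate, given in the Appendix.

**Lemma 9** *Start the chain at any time $t_0\in J$ in any state. Then $\mathbb E\sum_{t\in J,\,t\ge t_0}Z(t,J)\le3$.*

**Proof** With probability at least $1-D^{-2}$, the sets $\Gamma_{b'}$ exist for all $b'$. In that case, consider any trail from a step $t\ge t_0$. The block $I_{j-1}$ contains $[t,e(I_{j-1}))$, so it meets $\Gamma_{e(I_j)}$. Given $I_j$, there are therefore at most $400L^2$ choices of $I_{j-1}$.

Counting downward from $J$, the number of trails of length $k$, over all $t\geq t_0$ together, is at most $(400L^2)^k$. The sum in the lemma is then at most $\sum_k(400L^2/\beta)^k\le2$. On the remaining event it is at most $2D$, which contributes at most $2/D\le1$ to the expectation. ■

### 10.3 Counting Long Excursions

Fix $S$ and $X_0\in S$. Everything in this subsection depends on $S$ and is used only in the analysis.

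Let $\lambda_t$ be the largest $r\in\{0,\dots,\bar r\}$ with $\eta_t\le\beta^{-r}$. For a block $J\ni t$, define the event
$$\mathcal E(t,J):=\{X_t\in S,\ \text{and }X_s\notin S\text{ for all }t<s\le e(J)\}.$$

For $r=\bar r,\dots,2$, we will define an $\mathcal F_t$-measurable block $J_r(t)\ni t$, and then set
$$a_r(t):=\mathbb P\big(\mathcal E(t,J_r(t))\mid\mathcal F_t\big),\qquad N_r:=\mathbb E\sum_ta_r(t)=\mathbb E\sum_t\mathbf 1_{\mathcal E(t,J_r(t))}.$$
Start with $J_{\bar r}(t):=\{t\}$. For $r<\bar r$, call a block $J\ni t$ *$r$-light at $t$* if
$$\sum_{s\in J,\ s\le t}a_{r+1}(s)\le c,\qquad\text{where }c:=\frac1{64L^2}.$$
If $\lambda_t>r$ and some block is $r$-light at $t$, let $J_r(t)$ be the largest such block. Otherwise let $J_r(t):=\{t\}$.

Three facts hold on every path, for every $2\le r<\bar r$.

**(a)** *If $\lambda_t>r$, $s\ge t$ and $s\in J_r(t)$, then $J_r(s)\subseteq J_r(t)$.* A block strictly containing $J_r(t)$ is not $r$-light at $t$, so it is not $r$-light at $s$.

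**(b)** *The number of distinct blocks $J_r(t)$ with $\lambda_t>r$ is at most $1+(2L/c)\sum_sa_{r+1}(s)$.* Except for the whole interval, each has a parent on which $a_{r+1}$ sums to more than $c$. Each parent has two children, and each step lies in $L$ possible parents.

**(c)** *Fix $s$. The sum of $a_{r+1}(t)$, over those $t$ for which some block containing both $t$ and $s$ is $r$-light at $t$, is at most $(L+1)c$.* For each of the $L+1$ blocks containing $s$, the steps at which it is light form an initial segment whose total is at most $c$.

**Lemma 10** *Let $C_r:=\mathbb E\,\#\{t:\eta_t>\beta^{-r-1}\}$. For $2\le r<\bar r$,*
$$N_r\le2C_r+\beta^{1-r}(1+N_{r+1}).$$

**Proof** The steps with $\lambda_t\le r$ contribute at most $C_r$ to $N_r$.

For a step with $\lambda_t>r$, write $J:=J_r(t)$ and define
$$I^i:=J\cap\bigcup_{j=i}^{\lambda_t}J_j(t)\qquad(i=\lambda_t,\dots,r).$$
These are $\mathcal F_t$-measurable blocks. As $i$ decreases, they grow from $I^{\lambda_t}=\{t\}$ to $I^r=J$. Since the blocks containing $t$ are nested, whenever $I^{i+1}\ne I^i$ we have
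$$J_{i+1}(t)\subseteq I^{i+1}\subsetneq I^i\subseteq J_i(t).\tag{8}$$
In that case $J_i(t)$ is not a singleton, so it is $i$-light at $t$.

Say that $t$ *fades at $i$* if $r\le i<\lambda_t$, $I^{i+1}\ne I^i$, and $(t,e(I^{i+1}),e(I^i))$ is not a surprise. We have
$$N_r\le C_r+\text{term}_1+\text{term}_2,$$
where $\text{term}_1$ is the expected number of steps with $\lambda_t>r$ for which $\mathcal E(t,J_r(t))$ occurs and $t$ never fades, and $\text{term}_2$ is the same count for steps that fade.

*Bound on* $\text{term}_1$. If $t$ never fades, the distinct blocks $I^i$ form a trail, so $Z(t,J)\ge\beta^{r-\lambda_t}$. Given $\mathcal F_t$, the step leaves $S$ with probability at most $\frac43\eta_t\le\frac43\beta^{-\lambda_t}$. By (6), the conditional probability that it leaves $S$ and never fades is at most
$$\beta^{\lambda_t-r}\cdot\frac43\beta^{-\lambda_t}\max_\Omega\kappa_J\le\frac43\beta^{-r}\Big(32L^2\,\mathbb E[Z(t,J)\mid\mathcal F_t]+\frac1D\Big).$$

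For each fixed block, the first $t$ with $\lambda_t>r$ at which it equals $J_r(t)$ is a stopping time. Apply Lemma 9 at that time, sum over blocks, and use (b). This gives
$$\mathbb E\sum_{t:\lambda_t>r}Z(t,J_r(t))\le3\,(1+128L^3N_{r+1}).$$
Consequently,
$$\text{term}_1\le\frac43\beta^{-r}\Big(96L^2(1+128L^3N_{r+1})+1\Big)\le\frac12\beta^{1-r}(1+N_{r+1}).$$

*Bound on* $\text{term}_2$. Fix $i$, and condition on a history $\mathcal F_t$ with $X_t\in S$, $r\le i<\lambda_t$ and $I^{i+1}\ne I^i$. Put $b:=e(I^{i+1})$ and $b':=e(I^i)$. Let $\rho(w)$ be the probability that the chain, started from $w$ at time $b'$, is outside $S$ at all times $b',\dots,e(J)$.

For $\mathcal E(t,J)$ to occur, $\mathcal E(t,I^{i+1})$ must occur. That event is $\mathcal F_b$-measurable, and by (8) it has probability at most $a_{i+1}(t)$. Given $\mathcal F_b$, the probability that $(t,b,b')$ is not a surprise and the chain is outside $S$ at all times $b',\dots,e(J)$ is
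$$\sum_wQ_{b,b'}(X_b,w)\,\mathbf 1_{[Q_{b,b'}(X_b,w)\le4\,\mathrm{med}_{t,b'}(X_t,w)]}\,\rho(w)\le16\sum_wQ_{t,b'}(X_t,w)\,\rho(w),$$
where we used (7).

The sum on the right does not depend on $X_b$. It is the probability, given only $\mathcal F_t$, of being outside $S$ at all times $b',\dots,e(J)$. Since $X_t\in S$, we can decompose this event by the last time before $b'$ at which the chain is in $S$. The sum therefore equals $\sum_{s=t}^{b'-1}\mathbb P(\mathcal E(s,J)\mid\mathcal F_t)$. By (a), $\mathcal E(s,J)$ implies $\mathcal E(s,J_r(s))$. Hence
$$\mathbb P\big(\mathcal E(t,J),\ t\text{ fades at }i\mid\mathcal F_t\big)\le16\,\mathbb E\Big[a_{i+1}(t)\sum_{s\in I^i,\ s\ge t}\mathbf 1_{\mathcal E(s,J_r(s))}\ \Big|\ \mathcal F_t\Big].$$

Take expectations, sum over $t$, and exchange the order of summation. Each pair $(t,s)$ that appears lies in the block $J_i(t)$, which is $i$-light at $t$. By (c), the total coefficient of each $\mathbf 1_{\mathcal E(s,J_r(s))}$ is at most $16(L+1)c$. There are at most $\bar r-2\le L$ values of $i$, so
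$$\text{term}_2\le16L(L+1)c\,N_r\le\frac12N_r.$$
Since $N_r\le D$ is finite, we may move this term to the left side, which proves the lemma. ■

**Proof** *(Of Theorem 4)* Lemma 7 gives the claims about the rows and the running time.

If $X_D\notin S$, let $t$ be the last time with $X_t\in S$. Then $\mathcal E(t,J)$ holds for every block $J\ni t$. Thus $\mathbb P(X_D\notin S)\le N_2$.

Since $\gamma_{r+1}=\beta^{1-r}\gamma_r$, Lemma 10 gives
$$\gamma_rN_r-\gamma_{r+1}N_{r+1}\le2\gamma_rC_r+\gamma_{r+1}.$$
Sum over $2\le r<\bar r$. Using $\gamma_2=1$, $\gamma_{\bar r}N_{\bar r}\le1/16$ and $\sum_{r\ge3}\gamma_r\le2/\beta$, we obtain
$$N_2\le\frac1{16}+\frac2\beta+2\sum_{r=2}^{\bar r-1}\gamma_rC_r\le\frac14+\mathbb E\sum_t\phi(\eta_t).\qquad■$$

## 11. Conclusions

On arbitrary crucial pairs, the P-Norm Push with the 0-1 loss can be minimized within a polylogarithmic factor for every fixed $p$, and within a subpolynomial factor for all $p$. The polynomial losses of the endpoint solutions and of the natural convex relaxation can therefore be avoided. After a subpolynomial rescaling of the heights, the same algorithm handles every increasing price, convex or not.

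## Appendix A.

**Proof** *(Of Lemma 8)* Fix a state $w$. The process $M_s:=Q_{s,b'}(X_s,w)$, for $t_0\le s\le b'$, is a martingale with values in $[0,1]$. Write $m_t:=\mathrm{med}_{t,b'}(X_t,w)$.

Let $\tau_0:=t_0$. Let $\tau_{j+1}$ be the first $b\in(\tau_j,b']$ such that $M_b>4m_t$ for some $t\in[\tau_j,b)$, or $\infty$ if there is none. These are stopping times.

Suppose $X_{b'}=w$ and $(t,b,b')$ is a surprise with $t\geq t_0$. If $j$ is the largest index with $\tau_j\le t$, then $t<\tau_{j+1}\le b$. So we may take $\Gamma_{b'}:=\{\tau_j-1:j\ge1,\ \tau_j<\infty\}$, and it remains to bound its size.

We claim that on $\{\tau_j<\infty\}$,
$$\mathbb E\Big[\sqrt{M_{\tau_{j+1}}}\,\mathbf 1_{[\tau_{j+1}<\infty]}\ \Big|\ \mathcal F_{\tau_j}\Big]\le\frac{143}{144}\sqrt{M_{\tau_j}}.\tag{9}$$

Condition on $\mathcal F_{\tau_j}$. If $M_{\tau_j}=0$, the martingale stays at zero and (9) is trivial. Otherwise put $Y_s:=M_s/M_{\tau_j}$ and $\tau:=\min\{\tau_{j+1},b'\}$. Let $\sigma$ be the first time in $[\tau_j,\tau]$ with $Y\notin[1/2,2]$, or $\tau$ if there is none. Let $q:=\mathbb P(Y_\sigma\notin[1/2,2])$.

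First, $\sqrt Y$ is a supermartingale and $\mathbb EY_\sigma=1$. Also $(\sqrt y-1)^2\ge1/12$ for $y\notin[1/2,2]$. Therefore
$$\mathbb E\sqrt{Y_\tau}\le\mathbb E\sqrt{Y_\sigma}=1-\frac12\,\mathbb E\big(\sqrt{Y_\sigma}-1\big)^2\le1-\frac q{24}.$$

Second, suppose $\tau_{j+1}<\infty$ and $Y_\sigma\in[1/2,2]$. Then $\sigma=\tau_{j+1}$, so $m_t<M_{\tau_j}/2$ for some $t\in[\tau_j,\sigma)$. On any path, the first $t\in[\tau_j,\sigma)$ with $m_t<M_{\tau_j}/2$ is a stopping time. When it occurs, (7) gives probability at least $1/4$ that $Y_{t+1}<1/2$, in which case $Y_\sigma\notin[1/2,2]$. Such a $t$ therefore exists with probability at most $4q$, and so $\mathbb P(\tau_{j+1}<\infty)\le5q$. By the Cauchy-Schwarz inequality,
$$\mathbb E\big[\sqrt{Y_\tau}\,\mathbf 1_{[\tau_{j+1}<\infty]}\big]\le\sqrt{5q}.$$

The first estimate gives (9) when $q\ge1/6$, and the second gives it when $q<1/6$.

Iterating (9) and using $M\le\sqrt M$, we get
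$$\mathbb P(X_{b'}=w,\ \tau_k<\infty)=\mathbb E\big[M_{\tau_k}\mathbf 1_{[\tau_k<\infty]}\big]\le(143/144)^k.$$
For $k=400L$, this is at most $16^{-L}=D^{-4}$. Summing over the $n\le D$ states $w$ completes the proof. ■
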